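\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{rem}[thrm]{Remark}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Polynomial Worst-Case Time Lower Bound for Coordinatewise Linear Average-Consensus with Few Stored Vectors and Unlimited Headers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study average-consensus on $n$ vectors in $\R^d$ when signals are directed and their pattern is unknown in advance. Time is counted in connected intervals, each of which contains a communication path from every node to every other. Flooding stores about $n$ vectors per node and finishes in one interval. We consider algorithms that store $M$ vectors, update them coordinate by coordinate, and may also keep and send unlimited discrete information. We construct a random sequence of $\lfloor n^{1/80}\rfloor$ connected intervals that defeats every linear algorithm of this kind with $M\le n^{1/40}$: with probability $1-o(1)$, each node ends with worst-case error at least $1-o(1)$ over inputs bounded by $1$. If the updates are only piecewise smooth, then for almost every input, with the same probability, no node ends with the exact average. For larger $M$, exact consensus by such algorithms needs $\Omega(\log^2(n/M))$ intervals. Finally, for all piecewise smooth algorithms we prove the conjecture of Topley and Krishnamurthy that finishing in one interval requires storing and sending $\Omega(nd)$ scalars.
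\end{abstract}

\begin{center}\Large Glossary\end{center}
\begin{framed}
\begin{itemize}
\item BM, the flooding (Bench-Mark) algorithm of \cite{TK}.
\item DA, DDA, OH, the Distributed-Averaging, Discretized Distributed-Averaging and One-Hop algorithms of \cite{TK}.
\item Connected interval, an interval satisfying the S$\mathcal V$SC condition of \cite{TK}, see Sec.~\ref{sec:form}.
\item Piecewise smooth, $M$-register and linear algorithms, see Definition~\ref{def:class}.
\item Type, block, chain, decoy, unit and hub, parts of the sequence defined in Sec.~\ref{sec:seq}.
\end{itemize}
\end{framed}

\section{Introduction}
In the average-consensus problem, each of $n$ nodes holds a vector in $\R^d$ and every node must learn the mean. Topley and Krishnamurthy \cite{TK} posed the problem under very weak assumptions: signals are directed, delays are arbitrary, and a sender never learns who hears it. Their algorithms are of two kinds.
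\begin{itemize}
\item Flooding finishes in one connected interval, but stores and sends order $nd$ scalars.
\item DA, DDA and OH store two vectors in $\R^d$, together with $n$ numbers recording the weight that each input has in the current estimate.
\end{itemize}
They conjectured that the speed of flooding cannot be attained at a smaller cost. They left open the convergence rate of the cheaper algorithms and the trade-off between cost and error.

The second design suggests a general question. When $d$ is large, bookkeeping is cheap compared with a vector. Suppose then that bookkeeping is free, so that a node may know the whole history of every signal it receives. Do a few stored vectors suffice to average at nearly the speed of flooding? We show that they do not, for algorithms that update the $d$ coordinates separately.

(i) Our main result, Theorem~\ref{thm:main}, concerns such algorithms with at most $n^{1/40}$ stored vectors. If the algorithm is linear, its worst-case error after $\lfloor n^{1/80}\rfloor$ connected intervals can be essentially as large as that of the constant estimate $0$. If it is only piecewise smooth, it cannot guarantee the exact average in that time.

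(ii) Theorem~\ref{thm:log} treats piecewise smooth coordinatewise algorithms with up to a small constant times $n$ stored vectors. It shows that guaranteeing the exact average in $T$ intervals requires $ne^{-O(\sqrt T)}$ vectors. Hence no fixed number of intervals reduces the order of the cost of flooding.

(iii) Theorem~\ref{thm:conj} proves the conjecture of \cite{TK} for piecewise smooth algorithms, including those that mix coordinates.

Two stored vectors suffice to finish in $n$ intervals, so the optimal time in (i) is polynomial in $n$. We do not determine its exponent. The constants $1/40$ and $1/80$ have not been optimized, and the first two results are asymptotic.

\subsection{Relation to Past Work}
Olshevsky and Tsitsiklis \cite{OT} proved that smooth averaging rules with a single real state variable need $\Omega(n^2)$ rounds on a line. They asked what extra variables or piecewise smooth rules could gain. We borrow their use of linearization and allow both extensions, though in a directed model different from theirs. Hendrickx and Tsitsiklis \cite{HT} showed that deterministic anonymous nodes cannot average without knowing their out-degrees. Kuhn and Oshman \cite{KO} proved polynomial lower bounds for aggregation in directed networks of diameter two when messages have few bits. Neither obstruction applies to nodes with identifiers and unlimited headers.

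On the algorithmic side, the Pull with Memory method of Liang, Song and Yuan \cite{LSY} uses the storage pattern of DA in a synchronous model. Randomized nonlinear methods based on minima \cite{MS}, \cite{CL} approximate the average at the speed of flooding, so a restriction such as linearity is needed in our error bound. Haeupler and M\'edard \cite{HM} showed that one packet of coding memory suffices for efficient multicast. Theorem~\ref{thm:main} shows that real averaging behaves differently.

Several ingredients of our proofs have precedents. Hiding the number of relays that hear a sender goes back to the radio broadcast bound of Alon, Bar-Noy, Linial and Peleg \cite{ABLP}. Anti-concentration at several scales is used for the probabilistic degree of OR in \cite{MNV}, \cite{BHMS}. Lemma~\ref{lem:multi} combines Erd\H{o}s's inequality \cite{Er} with a random-chain argument in the style of Lubell \cite{Lu}; compare \cite{FKS}. Theorem~\ref{thm:log} uses an inequality of Clifton and Huang \cite{CH}, and Theorem~\ref{thm:conj} uses a rank version of the sampling lemma in \cite{GW}. The main new step is a system of shared decoys. It makes the losses from many relay layers accumulate in a network of polynomial size, even though every node sees its entire past.

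\subsection{Outline}
Sec.~\ref{sec:prob} defines the problem and the algorithms considered. Sec.~\ref{sec:seq} constructs the communication sequence, and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:cost} compares resource costs, and Sec.~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The Average-Consensus Problem and Algorithm Assumptions}\label{sec:prob}

\subsection{Problem Formulation}\label{sec:form}
Write $[k]=\{1,\dots,k\}$. Node $v\in\mathcal V=[n]$ initially knows $v$, $n$ and its input $s_v\in\R^d$. It maintains an estimate $\hat s_v$ of $\bar s=\frac1n\sum_u s_u$.

A \emph{communication path} is a sequence of signals, each sent by the receiver of the preceding one after that one has arrived. A time interval is \emph{connected} if it contains a communication path from every node to every other. As in \cite{TK}, the nodes neither know nor control the communication sequence. A node processes one signal at a time, and its knowledge set changes only on reception. Our sequences have zero delays, so the lower bounds also hold when delays are allowed.

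\subsection{The Class of Distributed Algorithms}
\begin{itemize}
\item (A1): A knowledge set consists of a \emph{label} from a countable set and a \emph{real part}, which is a finite list of real scalars. The estimate occupies $d$ fixed entries of the real part.
\item (A2): A signal consists of the sender's label (the header) and those entries of its real part that the label selects.
\item (A3): On reception, the new label is an arbitrary function of the old knowledge set and the signal. The new real part is $f(y,y')$, where $y$ and $y'$ are the old and received real parts. The map $f$ is determined by the old, received and new labels, and is $C^1$ on an open set containing $(y,y')$. The initial label and real part are obtained from $v$ and $s_v$ in the same way.
\item (A4): The real part is an $M\times d$ array whose first row is the estimate. Each map $f$ computes column $k$ from the $k$th columns of its arguments only.
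\item (A5): The labels do not depend on the inputs, and every $f$ is linear.
\end{itemize}

\begin{defn}\label{def:class}
An algorithm is \emph{piecewise smooth} if it satisfies (A1)--(A3). It is an \emph{$M$-register algorithm} if it satisfies (A1)--(A4), and a \emph{linear} $M$-register algorithm if it satisfies (A1)--(A5).
\end{defn}

Assumption (A3) permits arithmetic, comparisons and rounding. It excludes packing many reals into one by interleaving digits, which would make a count of scalars meaningless. A label may record the full history of signals leading to the node, and so may encode any quantity determined by that history. Thus DA, DDA and OH are linear $2$-register algorithms.

Fix an input and a finite communication sequence, and freeze all labels at their values in this run. Every real part is then a $C^1$ function of the input near the given one. We call its derivative the \emph{frozen Jacobian}. Under (A4), the \emph{weight matrix} $\mathbf W_v\in\R^{M\times n}$ is the frozen Jacobian of the first column at node $v$ with respect to the first coordinates of the inputs. Its first row is denoted $w_v$. When $v$ hears $u$, the chain rule gives
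\begin{equation}\label{eq:chain}
\mathbf W_v\ \longleftarrow\ G\,\mathbf W_v+G'\,\mathbf W_u ,
\end{equation}
where the $M\times M$ matrices $G,G'$ are determined by the two knowledge sets.

\section{The Communication Sequence}\label{sec:seq}
Let $n$ be large, and set
\begin{equation}\label{eq:par}
\begin{gathered}
r=\lfloor n^{1/39}\rfloor,\qquad T=\lfloor n^{1/80}\rfloor,\qquad N=2r^2,\qquad q=r^7,\\
H=r^{16},\qquad J=r^{20},\qquad m=J(H+rq^2)\le 2r^{36}.
\end{gathered}
\end{equation}

\subsection{Types}
We use a list $F_1,\dots,F_N$ of nonempty subsets of $[r]$. The first $r^2$ entries are called \emph{large}, and $F_1=[r]$. The other $r^2$ entries are called \emph{small}; they consist of each singleton repeated $r$ times. For $\alpha\in\R^r$ write $\alpha(F)=\sum_{v\in F}\alpha_v$. By Lemma~\ref{lem:list} the list can be chosen so that, for an independent uniform large entry $F$ and small entry $F'$,
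\begin{equation}\label{eq:list}
\Pr\big[\,|\alpha(F)|<2|\alpha(F')|\,\big]\le\beta\quad\text{for all }\alpha\in\R^r,\qquad \beta=O\big(\sqrt{(\ln r)/r}\big).
\end{equation}
A \emph{type} is an index in $[N]$.

\subsection{Units}
A \emph{chain} of height $c$ consists of \emph{blocks} at levels $0,\dots,c$. The block at level $0$ is a single node, the \emph{source} of the chain. Each higher block consists of $r$ \emph{relays} and one \emph{collector}. Its \emph{predecessor} is the block just below it in the chain. The \emph{output} of a block is its collector, or the source if the level is $0$.

A \emph{unit} has $H$ \emph{main} chains of height $r$, numbered $1,\dots,H$. It also has a \emph{decoy} chain $D(c,a,b)$ of height $c$ for each $0\le c<r$ and $a,b\in[q]$. All the random choices below are independent.

\begin{framed}
\centerline{Operation of a Unit}
\begin{itemize}
\item \emph{Placement.} A given set of $H+rq^2$ nodes is assigned to the source positions by a uniform bijection. A given pool of other nodes is assigned to the relay and collector positions by a uniform bijection.
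\item \emph{Colours.} The top block of $D(c,a,b)$ has colour $b$. Every other block has a uniform colour in $[q]$.
\item \emph{Parents.} A block of level $c\ge1$ and colour $a$ has $q$ parents at level $c-1$. Its $b$th parent is its predecessor if the predecessor has colour $b$. Otherwise it is the top block of $D(c-1,a,b)$.
\item \emph{Signals.} Levels $1,\dots,r$ act in order. Each block draws uniform types $\tau_1,\dots,\tau_q$. For $b=1,\dots,q$, the output of its $b$th parent sends to the relays indexed by $F_{\tau_b}$. Then relays $1,\dots,r$ send to the collector, in that order.
\end{itemize}
\end{framed}
Note that the $b$th parent of a block always has colour $b$.

\subsection{Connected Intervals}
Reserve one \emph{root}, $H$ \emph{hubs}, and disjoint pools for $J$ units in each of $T$ intervals. This takes $O(Tmr^2)=o(n)$ nodes. Divide the other nodes into $m$ \emph{clusters} of equal size $\sigma$, leaving fewer than $m$ over. Then $m\sigma=(1-o(1))n$. Choose one node of cluster $i$ as source $i$, and divide the $m$ sources into $J$ fixed sets, one for each unit. Initially the nodes of cluster $i$ are \emph{attached} to source $i$, and all other nodes are unattached.

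\begin{framed}
\centerline{Interval $t$, for $t=1,\dots,T$}
\begin{enumerate}
\item Every attached node other than a source sends to its source.
\item The $J$ units operate, with new independent randomness and the pools reserved for interval $t$. The relays and collectors of each main chain become attached to its source.
\item For $j=1,\dots,J$ and each $h\in[H]$, the top collector of main chain $h$ in unit $j$ sends to hub $h$.
\item All unattached nodes and the sources of all decoy chains send to the root.
\item The root sends to all other nodes.
\end{enumerate}
\end{framed}
Unspecified orders are fixed arbitrarily. Every $F_j$ is nonempty, so steps 1--4 contain a path from every node to the root. Each interval is therefore connected.

\section{Main Results: Lower Bounds for Average-Consensus}\label{sec:main}

\subsection{Algorithms with Few Stored Vectors}
For a given sequence, the \emph{worst-case error} of node $v$ is the supremum of $\|\hat s_v-\bar s\|_\infty$ over inputs with entries in $[-1,1]$. The constant estimate $0$ has worst-case error $1$.

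\begin{thrm}\label{thm:main}(Polynomial Lower Bound)
There are numbers $\varepsilon_n\to0$ such that the following holds for all large $n$ and all $d$. Run an $M$-register algorithm with $M\le n^{1/40}$ on the random sequence of $\lfloor n^{1/80}\rfloor$ connected intervals defined in Sec.~\ref{sec:seq}.

(a) If the algorithm is linear, then with probability at least $1-\varepsilon_n$ every node ends with worst-case error at least $1-\varepsilon_n$.

(b) In general, for Lebesgue-almost every input, with probability at least $1-\varepsilon_n$ no node ends with $\hat s_v=\bar s$.
\end{thrm}
\begin{pf}See Sec.~\ref{app:main}.\end{pf}

In particular, no linear algorithm with at most $n^{1/40}$ registers can guarantee error $n^{O(1)}e^{-t/\tau}$ after $t$ connected intervals with $\tau=n^{o(1)}$. This covers DA, and every other input-independent rule for choosing its coefficients. The sequence does not depend on the algorithm, so (a) also holds for each outcome of the coins of a randomized linear algorithm.

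\subsection{Algorithms with Many Stored Vectors}
\begin{thrm}\label{thm:log}(Storage versus Time)
There are absolute constants $c_0,R_0>0$ with the following property. Suppose $n/M\ge R_0$. For every $M$-register algorithm and almost every input, there is a sequence of at least $c_0\ln^2(n/M)$ connected intervals such that no node has $\hat s_v=\bar s$ at the end of any of them.
\end{thrm}
\begin{pf}See Sec.~\ref{app:rest}.\end{pf}

For a single interval, (A4) can be dropped. This gives the first conjecture in Sec.~VII-A of \cite{TK} for piecewise smooth algorithms.

\begin{thrm}\label{thm:conj}(Cost of Finishing in One Interval)
Let $n\ge10$. Suppose a piecewise smooth algorithm gives $\hat s_v=\bar s$ at every node after one connected interval, for every input and every such interval. Then some signal, and hence some knowledge set, contains at least $(n-9)d/6$ real scalars.
\end{thrm}
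\begin{pf}See Sec.~\ref{app:rest}.\end{pf}

\section{Algorithm Resource Costs}\label{sec:cost}
For comparison, the following elementary linear $2$-register algorithm finishes in $n$ intervals. Node $v$ keeps $s_v$ and a pair $(k,\frac1n\sum_{u\le k}s_u)$. Initially $k=1$ at node $1$ and $k=0$ elsewhere. On reception, node $v$ keeps the pair with the larger counter. If that counter is $v-1$, it adds $s_v/n$ and sets the counter to $v$. The largest counter grows in each connected interval until it reaches $n$, and one more interval spreads the result.

The table gives the number of connected intervals that the best $M$-register algorithm needs to guarantee the exact average, for large $n$.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Stored vectors & Lower bound & Upper bound\\\hline
$2\le M\le n^{1/40}$ & $n^{1/80}$ & $n$\\\hline
$2\le M\le n/R_0$ & $c_0\ln^2(n/M)$ & $n$\\\hline
$M=n+1$ (BM) & $1$ & $1$\\\hline
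\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
For coordinatewise linear algorithms, replacing the storage of flooding by a few vectors costs a polynomial factor in worst-case time, however much bookkeeping is added. The same holds for exact consensus with coordinatewise piecewise smooth updates. The true exponent remains open. We also do not know whether Theorems~\ref{thm:main} and~\ref{thm:log} extend to algorithms that mix the coordinates of very long vectors.

\section{Appendix}
All constants implied by $O(\cdot)$ are absolute.

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:lin}(Linearization)
For a piecewise smooth algorithm, almost every input has the following property. Whenever $\hat s_v=\bar s$ after a finite sequence, the frozen Jacobian of $\hat s_v$ equals the Jacobian of $\bar s$. Under (A4), this gives $w_v=\frac1n\one$.
\end{lem}
\begin{pf}
There are countably many choices of a finite pattern of signals, frozen labels, a node and a coordinate. For each choice, that coordinate of $\hat s_v-\bar s$ is a $C^1$ function $g$ on an open set. The set $\{g=0,\ \nabla g\ne0\}$ is null by the implicit function theorem. Discard the union of these sets.
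\end{pf}

Call a function on $\R^K$ \emph{$L$-simple} if it is a finite convex combination of $[-1,1]$-valued functions, each determined by the signs ($-$, $0$ or $+$) of at most $L$ affine functions.

\begin{lem}\label{lem:unif}(Uniform Deviation)
Let $X_1,\dots,X_k$ be independent and finitely valued, and let each $g_j(x,\cdot)$ be $L$-simple on $\R^K$. Then
\[
\E\sup_\theta\sum_{j=1}^k\big(g_j(X_j,\theta)-\E g_j(X_j,\theta)\big)\le3\sqrt{kK\ln(3+6kL/K)} .
\]
\end{lem}
\begin{pf}
We use two standard facts; see \cite[Ch.~26]{SB}. First, by symmetrization the left side is at most $2\E\sup_\theta\sum_j\xi_jg_j(X_j,\theta)$, where the $\xi_j$ are independent uniform signs. Second, $\E\max_{a\in A}\sum_j\xi_ja_j\le\sqrt{2k\ln|A|}$ for finite $A\subset[-1,1]^k$.

Fix the $X_j$. By convexity we may assume that each $g_j$ is determined by $L$ signs. The number of sign patterns of $kL$ affine functions on $\R^K$ is at most $\sum_{i\le K}2^i\binom{kL}{i}\le(3+6kL/K)^K$. The bound follows.
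\end{pf}

The next lemma compares senders of arbitrary type with senders heard by all relays. It works because the relays in $F_j$ cannot distinguish type $j$ from type $1$.

\begin{lem}\label{lem:rep}(Replacement of Types)
Let $F_1=[r],F_2,\dots,F_N$ be subsets of $[r]$, and let $\tau_1,\dots,\tau_k$ be independent and uniform in $[N]$. Put $A_v=\{a:v\in F_{\tau_a}\}$. Suppose each $g_{a,j}$ is a $2$-simple function on $\R^K$ that depends on the types only through $(A_v)_{v\in F_j}$. Then
\[
\E\sup_\theta\Big(\sum_{a=1}^kg_{a,\tau_a}(\theta)-\sum_{a:\tau_a=1}\sum_{j=1}^Ng_{a,j}(\theta)\Big)\le5\sqrt{kNK\ln(3+12k/K)} .
\]
\end{lem}
\begin{pf}
The expression in parentheses is the sum over $j\ge2$ of
\[
\sum_{a:\tau_a=j}g_{a,j}(\theta)-\sum_{a:\tau_a=1}g_{a,j}(\theta).
\]
Fix $j$, and condition on the types with the values $1$ and $j$ identified. This fixes $A_v$ for $v\in F_j$, and hence every $g_{a,j}$. The displayed difference is now a sum of $k_j$ terms with independent uniform signs, where $\E k_j=2k/N$. Apply Lemma~\ref{lem:unif}, use $\E\sqrt{k_j}\le\sqrt{2k/N}$, and sum over $j$.
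\end{pf}

\begin{lem}\label{lem:list}(Existence of the List)
For large $r$ there is a list satisfying (\ref{eq:list}).
\end{lem}
\begin{pf}
Let $F$ be a uniform subset of $[r]$. Erd\H{o}s's inequality \cite{Er} states that if $k$ entries of $\alpha$ have modulus at least $t>0$, then $\alpha(F)$ lies in a given half-open interval of length $t$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. If $|\alpha_v|$ is the $k$th largest modulus, it follows that $\Pr[|\alpha(F)|<2|\alpha_v|]\le4/\sqrt k$. The average over $v$ is at most $8/\sqrt r$.

Draw $r^2$ independent copies of $F$. The indicator of $|\alpha(F)|<t$ is $2$-simple in $(\alpha,t)\in\R^{r+1}$. By Lemma~\ref{lem:unif} and Markov's inequality, with probability at least $1/2$ its frequency exceeds its probability by at most $O(\sqrt{(\ln r)/r})$ for all $(\alpha,t)$. An empty set occurs with probability at most $r^22^{-r}$. Choose a sample with the frequency bound and no empty set, and replace its first member by $[r]$.
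\end{pf}

From now on put
\[
I=[1/r,\,2],\qquad\delta=r^{-1/2}(\ln r)^{3/2}.
\]
Let $x_1,\dots,x_r\in\{0,1\}^r$ be the indicator vectors of independent uniform entries of this list.

\begin{lem}\label{lem:multi}(Anti-Concentration of Multilinear Forms)
If $P:(\R^r)^r\to\R$ is linear in each argument, then $\Pr[P(x_1,\dots,x_r)\in I]=O(\delta)$.
\end{lem}
\begin{pf}
For each argument, independently draw a small entry and a large entry. Start with all arguments small, and switch them to large one at a time in a uniform random order. Let $P_j$ be the value after $j$ switches. Call switch $j$ \emph{bad} if $|P_j|<2|P_{j-1}|$. With the other arguments fixed, $P$ is a linear form in the switched one. By (\ref{eq:list}), each switch is bad with probability at most $\beta$.

Fix $t>0$, and let $E_j$ be the event $t\le|P_j|<2t$. Between any two indices at which this event occurs there is a bad switch. For every set $S$ of consecutive indices we therefore have
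\[
\sum_{j\in S}\Pr[E_j]\le1+\beta|S|.
\]
The sets $\{j:2^{-r}\binom rj>y\}$ consist of consecutive indices, and are empty for $y\ge r^{-1/2}$. Integrating over $0<y<r^{-1/2}$ gives
\[
\Pr\big[t\le|P(x_1,\dots,x_r)|<2t\big]=\sum_j2^{-r}\binom rj\Pr[E_j]\le r^{-1/2}+\beta .
\]
Finally, $I$ is covered by $O(\ln r)$ intervals $[t,2t)$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Overview of Proof.} A main source influences the rest of the network only through its chain and its hub. To correct the weight of that source, the algorithm must deliver it with a coefficient of about the right size. Lemma~\ref{lem:hide} shows that the nodes hearing a block cannot tell which of its $q$ parents is the predecessor. They must therefore serve $q$ candidates with only $M$ registers. Lemma~\ref{lem:block} deduces that the algorithm does little better than a multilinear function of the types, to which Lemma~\ref{lem:multi} applies. Lemma~\ref{lem:hub} makes this uniform over all corrections that earlier intervals could call for. Each interval then affects only an $O(\delta)$ fraction of the sources in a useful way.

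In the next three lemmas we consider one interval and assume $M\le r$. Fix the input and all knowledge sets at the start of step 2. Also fix a vector $\gamma_i\in\R^M$ for each source $i$.

The \emph{view} of a node records the signals of steps 2 and 3 that lie on communication paths to it, with the identities of the nodes and the order of reception at each node. The view determines the node's knowledge set and all matrices (\ref{eq:chain}) used to produce it. By (\ref{eq:chain}), the weight matrix of a node $u$ is a sum of terms $\Gamma_{u,u'}\mathbf W_{u'}$. Here $u'$ runs over the nodes of the view, including $u$, and $\mathbf W_{u'}$ is taken at the start of step 2. For a source $i$ define
\[
p(u,i)=\Gamma_{u,i}\,\gamma_i\in\R^M .
\]
This vector is determined by the view, and is zero if $i$ is not in the view. For a block $B$, we write $p(B,i)$ for this vector at its output.

The \emph{candidates} of a block of positive level are the $q$ sources of the chains containing its parents. The only candidate of a level-$0$ block is the source itself.

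\begin{lem}\label{lem:hide}(Predecessors are Hidden)
Let $c\ge1$, and condition on all colours at levels $c$ and above. Let $B_1,\dots,B_k$ be blocks of level $c$ such that those in the same unit have distinct colours. Let $b_j$ be the colour of the predecessor of $B_j$. Let $\mathcal H$ consist of the views of their outputs, their ordered lists of candidates, and all types and placements above level $c$. Then $(b_1,\dots,b_k)$ is uniform on $[q]^k$ and independent of $\mathcal H$.
\end{lem}
\begin{pf}
Predecessors are not top blocks, so the $b_j$ are independent and uniform. Let $a_j$ be the colour of $B_j$. Define $\mathcal H^*$ like $\mathcal H$, but as if the parents of $B_j$ were the top blocks of all the decoys $D(c-1,a_j,1),\dots,D(c-1,a_j,q)$ in its unit. This definition does not involve the $b_j$, so $\mathcal H^*$ is independent of them.

Now condition on the $b_j$. For each $j$, exchange the part of the chain below $B_j$ with $D(c-1,a_j,b_j)$, swapping placements, colours and types. Both pieces have levels $0,\dots,c-1$ and top colour $b_j$. The $2k$ pieces are disjoint, because the $a_j$ within a unit are distinct. The exchange therefore preserves the conditional distribution.

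Any parent of a block in these pieces is either its predecessor or the top of a decoy of height at most $c-2$. Such a decoy is selected by level and colour alone, and is not touched by the exchange. Hence $\mathcal H$ before the exchange equals $\mathcal H^*$ after it. So, given any values of the $b_j$, $\mathcal H$ has the distribution of $\mathcal H^*$.
\end{pf}

For a target $z\in\R^m$ and a block $B$, put
\[
Q_B(z)=\max_{\lambda\in\R^{1\times M}}\Pr_i\big[\,z_i\ne0\text{ and }\lambda p(B,i)/z_i\in I\,\big],
\]
where $i$ is a uniform candidate of $B$.

\begin{lem}\label{lem:block}(A Chain Misses a Fixed Target)
For every fixed $z$ and every block $B$ of level $r$, $\E Q_B(z)=O(\delta)$.
\end{lem}
\begin{pf}
Put $\bar p(B,i)=p(B,i)/z_i$ if $z_i\ne0$, and $\bar p(B,i)=0$ otherwise. Let $\nu_B$ be the distribution of $\bar p(B,i)$ for a uniform candidate $i$. For a distribution $\nu$ on $\R^M$, write $\nu[\lambda]=\nu\{p:\lambda p\in I\}$. Let $\mathcal M_c$ be the set of finite mixtures of distributions of $\mathbf P(x_1,\dots,x_c)$, where $\mathbf P:(\R^r)^c\to\R^M$ is linear in each argument. For $c=0$ the maps $\mathbf P$ are constants.

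We construct for each block $B$ of level $c$ a random $\pi_B\in\mathcal M_c$, not depending on types above level $c$, such that
\begin{equation}\label{eq:ind}
\E\sup_\lambda\big(\nu_B[\lambda]-\pi_B[\lambda]\big)\le c\,\epsilon,\qquad\epsilon=O\big(r^{-3/2}\sqrt{\ln r}\big).
\end{equation}
The bound will hold conditionally on all colours at levels $c$ and above. For $c=r$ it proves the lemma, since $r\epsilon=O(\delta)$ and $\pi_B[\lambda]=O(\delta)$ by Lemma~\ref{lem:multi}.

For $c=0$ take $\pi_B=\nu_B$. Let $c\ge1$, and condition also on the colours at level $c-1$. This fixes the parents $B_1,\dots,B_q$ of $B$. Let $\tau_1,\dots,\tau_q$ be the types drawn by $B$, and let $A_v=\{a:v\in F_{\tau_a}\}$.

Let $G_{v,a}$ be the matrix multiplying the signal of $B_a$ in the final weight matrix of relay $v$, with $G_{v,a}=0$ if $a\notin A_v$. Once everything except the types of $B$ is fixed, $G_{v,a}$ depends only on $A_v$. Let $C_v$ be the corresponding matrix for the signal of relay $v$ at the collector; it may depend on all the types. Then
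\[
p(B,i)=\sum_a\Lambda_{a,\tau_a}\,p(B_a,i),\qquad\Lambda_{a,j}=\sum_{v\in F_j}C_vG_{v,a}.
\]

A candidate of $B_a$ does not occur in the view of any other parent. This is clear for $c=1$. For $c\ge2$ the parents have distinct colours, so their $q^2$ parents are distinct and lie in distinct chains of height at least $c-2$. All other sources in the views belong to chains of smaller height.

Let $\tilde\nu$ be the distribution of $\bar p(B,i)$ for a uniform candidate $i$ of a uniform parent. By the preceding paragraph,
\[
\tilde\nu[\lambda]=\frac1q\sum_a\nu_{B_a}[\lambda\Lambda_{a,\tau_a}].
\]
We pass from $\nu_B$ to $\pi_B$ in four comparisons. The cost of a comparison is the expected supremum over $\lambda$ of the old expression minus the new one.

\emph{1) Hidden predecessors.} If $c=1$, then $\nu_B=\tilde\nu$. If $c\ge2$, the $a$th candidate of $B$ is the $b_a$th candidate of $B_a$, where $b_a$ is the colour of the predecessor of $B_a$. Apply Lemma~\ref{lem:hide} to the parents. Given $\mathcal H$, the $q^2$ vectors defining $\tilde\nu$ are fixed, and the $b_a$ are independent and uniform. By Lemma~\ref{lem:unif}, replacing $\nu_B$ by $\tilde\nu$ costs $O(\sqrt{M\ln r/q})$.

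\emph{2) Induction.} Replacing each $\nu_{B_a}$ by $\pi_{B_a}$ costs at most $(c-1)\epsilon$.

\emph{3) Replacement of types.} Fix everything except the types of $B$. Apply Lemma~\ref{lem:rep} with $K=rM$ to
\[
g_{a,j}(\mu_1,\dots,\mu_r)=\pi_{B_a}\Big[\sum_{v\in F_j}\mu_vG_{v,a}\Big].
\]
The bound is uniform in the $\mu_v$, so we may substitute $\mu_v=\lambda C_v$. At cost $O(\sqrt{NrM\ln r/q})$, this replaces $\frac1q\sum_a\pi_{B_a}[\lambda\Lambda_{a,\tau_a}]$ by
\begin{equation}\label{eq:full}
\frac1q\sum_{a:\tau_a=1}\ \sum_{j=1}^N\pi_{B_a}[\lambda\Lambda_{a,j}].
\end{equation}

\emph{4) Normalization.} Let $k$ be the number of parents of type $1$. Choose one of them, $B_a$, uniformly, and choose $\mathbf P$ from the mixture $\pi_{B_a}$. Define $\pi_B$ as the resulting distribution of
\[
\Big(\sum_{v=1}^rx_c(v)\,C_vG_{v,a}\Big)\mathbf P(x_1,\dots,x_{c-1}).
\]
The realized matrices $C_v,G_{v,a}$ are constants in this formula, so $\pi_B\in\mathcal M_c$. If $k=0$, use the zero map. Expression (\ref{eq:full}) equals $(Nk/q)\,\pi_B[\lambda]$. Replacing it by $\pi_B[\lambda]$ costs at most $\E|Nk/q-1|\le\sqrt{N/q}$.

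Since $N=2r^2$, $M\le r$ and $q=r^7$, comparisons 1, 3 and 4 together cost $O(r^{-3/2}\sqrt{\ln r})$. This proves (\ref{eq:ind}).
\end{pf}

\begin{lem}\label{lem:hub}(A Hub Misses All Targets)
Let $Z\subseteq\R^m$ be a fixed affine subspace of dimension at most $K=r^{18}$. Fix a hub $h$, and let $i_j$ be the source of main chain $h$ in unit $j$. Put
\[
R_h(Z)=\max_{z\in Z,\ \lambda\in\R^{1\times M}}\#\big\{j:\ z_{i_j}\ne0\text{ and }\lambda p(h,i_j)/z_{i_j}\in I\big\}.
\]
Then $\E R_h(Z)=O(\delta J)$.
\end{lem}
\begin{pf}
Let $B_j$ be the top block of main chain $h$ in unit $j$. Condition on the colours at level $r$, and apply Lemma~\ref{lem:hide} to $B_1,\dots,B_J$. Given $\mathcal H$, the view of the hub is fixed, and the $i_j$ are independent uniform candidates of the $B_j$. For sources $i$ of unit $j$ we have $p(h,i)=G_jp(B_j,i)$ with a fixed matrix $G_j$. So the $j$th event in the definition of $R_h$ has conditional probability at most $Q_{B_j}(z)$. Its indicator is $3$-simple in $(z,\lambda)$. Lemma~\ref{lem:unif} gives
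\begin{equation}\label{eq:hub}
\E R_h(Z)\le\E\sup_{z\in Z}\sum_jQ_{B_j}(z)+O\big(\sqrt{JK\ln r}\big).
\end{equation}

We claim that each realization of $Q_{B_j}$ is $L$-simple with $L=q+(4q+1)^{M+1}$. Write $p_i=p(B_j,i)$, and fix the signs of $z_i$ for the $q$ candidates. Whether one $\lambda$ serves a given set of candidates is then the solvability, in $\lambda$, of a subsystem of the $4q$ inequalities
\[
\pm\lambda p_i\le\pm z_i/r,\qquad\pm\lambda p_i\le\pm2z_i .
\]
By Farkas's lemma, a subsystem is unsolvable exactly when some nonnegative dependence among its vectors $\pm p_i$ combines the right sides to a negative number. It suffices to consider dependences of minimal support. Each of these has at most $M+1$ terms and is determined up to scale by its support. Each contributes one linear function of $z$, which proves the claim.

The functions $Q_{B_j}$ are independent, because they come from different units. Also $\ln L=O(M\ln r)$. By Lemmas~\ref{lem:unif} and~\ref{lem:block}, the right side of (\ref{eq:hub}) is $O(\delta J+\sqrt{JKM\ln r})$. This is $O(\delta J)$, since $KM\le J/r$.
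\end{pf}

\emph{Theorem~\ref{thm:main}} (Polynomial Lower Bound)
\begin{pf}
Fix an input. Compress each weight row $w\in\R^n$ to $\bar w\in\R^m$ by
\[
\bar w_i=\frac n\sigma\sum_{v\in\text{cluster }i}w(v).
\]
Compression is linear, so (\ref{eq:chain}) remains valid. Moreover
\begin{equation}\label{eq:comp}
\big\|w-\tfrac1n\one\big\|_1\ge\frac\sigma n\,\|\bar w-\one\|_1 .
\end{equation}
Below, all rows are compressed, and $e_i$ is the $i$th unit row in $\R^m$.

Let $Y_t$ be the set of sources used in decoy chains during the first $t$ intervals. Then $|Y_t|\le tJrq^2\le tm/r$. We define subspaces $\mathcal U_t$ with $\dim\mathcal U_t\le tHM$, and put $\mathcal W_t=\mathcal U_t+\operatorname{span}\{e_i:i\in Y_t\}$. They will have the following property at the end of interval $t$.
\begin{itemize}
\item (P): The rows of an unattached node lie in $\mathcal W_t$. The rows of a node attached to $i$ lie in $\mathcal W_t+\R e_i$.
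\end{itemize}
Property (P) holds at $t=0$ with $\mathcal U_0=0$. Assume it for $t-1$. After step 1 of interval $t$, the matrix of source $i$ is $\gamma_ie_i$ plus a matrix with rows in $\mathcal W_{t-1}$. Choose such vectors $\gamma_i$ as functions of the past, and use them to define $p$. After step 3, the matrix of a relay, collector or hub $u$ equals $\sum_ip(u,i)e_i$ modulo $\mathcal W_{t-1}$.

For any $\lambda_1,\dots,\lambda_H\in\R^{1\times M}$, form the row $y$ with
\begin{equation}\label{eq:incr}
y_i=\begin{cases}\lambda_h\,p(h,i)&\text{if $i$ is the source of a main chain numbered $h$},\\0&\text{if $i$ is the source of a decoy chain.}\end{cases}
\end{equation}
These rows form a space of dimension at most $HM$. Add it to $\mathcal U_{t-1}$ to obtain $\mathcal U_t$.

The view of a node in a chain contains only that chain's source and decoy sources. The view of hub $h$ contains only decoy sources and sources of main chains numbered $h$. Thus (P) holds with $\mathcal W_t$ after step 3. Steps 4 and 5 transmit only rows in $\mathcal W_t$, so they preserve (P).

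Let $R_{t,h}$ be $R_h(\one+\mathcal U_{t-1})$ in interval $t$. This affine space is fixed by the past, and its dimension is at most $THM\le r^{18}$. Lemma~\ref{lem:hub} gives $\E R_{t,h}=O(\delta J)$. Since $HJ\le m$, the variable
\[
X=1+|Y_T|+\sum_{t,h}R_{t,h}
\]
satisfies $\E X=O(T\delta m)$. By (\ref{eq:par}), $T\delta=O(n^{1/80-1/78}\ln^{3/2}n)\to0$. Hence $X=o(m)$ with probability $1-o(1)$, uniformly in the algorithm and the input.

Take any node $v$ at the end of interval $T$. By (P), outside $Y_T$ and at most one more coordinate, $\bar w_v$ agrees with a sum $y^1+\dots+y^T$, where $y^t$ has the form (\ref{eq:incr}) for interval $t$. Put $z^0=\one$ and $z^t=z^{t-1}-y^t$. Then $z^{t-1}\in\one+\mathcal U_{t-1}$. So at most $\sum_hR_{t,h}$ coordinates satisfy both $z^{t-1}_i\ne0$ and $y^t_i/z^{t-1}_i\in I$. At every other coordinate,
\[
|z^t_i|\ge(1-1/r)\,|z^{t-1}_i|.
\]
It follows that at least $m-X$ coordinates of $\one-\bar w_v$ have modulus at least $(1-1/r)^T$. By (\ref{eq:comp}), with probability $1-o(1)$ all nodes simultaneously satisfy
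\[
\big\|w_v-\tfrac1n\one\big\|_1\ge\frac\sigma n\,(m-X)(1-1/r)^T=1-o(1).
\]
For a linear algorithm the weights do not depend on the input, and the left side is the worst-case error in the first coordinate. This proves (a). Part (b) follows from Lemma~\ref{lem:lin}.
\end{pf}

\subsection{Proofs of Theorems~\ref{thm:log} and~\ref{thm:conj}}\label{app:rest}
The parameters in this subsection replace those of (\ref{eq:par}).

\emph{Theorem~\ref{thm:log}} (Storage versus Time)
\begin{pf}
Let $R=n/M$ be large. Put $r=\lfloor R^{1/20}\rfloor$, $h_r=\sum_{k\le r}1/k$ and $\eta=2/h_r$. Clifton and Huang \cite[Theorem~1.3]{CH} proved that for every $\alpha\in\R^r$,
\[
\sum_{F\subseteq[r]:\ \alpha(F)=1}\ \frac1{|F|\binom r{|F|}}\le1 .
\]
Give each nonempty $F$ the probability $1/\big(h_r|F|\binom r{|F|}\big)$, so that $\Pr[\alpha(F)=1]\le1/h_r$. Draw $N=r^2$ sets and replace the first by $[r]$. By Lemma~\ref{lem:unif}, there is a resulting list in which, for every $\alpha$, at most $\eta N$ entries satisfy $\alpha(F_j)=1$.

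Use nodes $1,\dots,r$ as relays and the other $m=n-r\ge n/2$ nodes as sources. In each interval, the sources act in a fixed order: source $i$ draws a uniform type $\tau_i$ and sends to the relays in $F_{\tau_i}$. Then the other relays send to relay $1$, which sends to all other nodes. Each interval is connected.

Fix an input as in Lemma~\ref{lem:lin}, and restrict all weight rows to the source coordinates. We keep the rows of the relays in a space $\mathcal W_t$, and those of source $i$ in $\mathcal W_t+\R e_i$, starting from $\mathcal W_0=0$. After the sources have sent in interval $t$, the matrix of relay $v$ equals $\sum_ip_{v,i}e_i$ modulo $\mathcal W_{t-1}$. Given the past, $p_{v,i}$ depends only on $A_v=\{i:v\in F_{\tau_i}\}$, and is zero for $i\notin A_v$. Obtain $\mathcal W_t$ by adding all rows $(\sum_v\mu_vp_{v,i})_i$ with $\mu_v\in\R^{1\times M}$. The invariant is preserved, and $\dim\mathcal W_t\le trM\le K=r^2M$ for $t\le r$.

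Let $D_t$ be the least size of the support of a vector in $\one+\mathcal W_t$. For $z\in\one+\mathcal W_{t-1}$, let $g_{i,j}(z,\mu)$ be the indicator that
\[
z_i\ne0\quad\text{and}\quad\sum_{v\in F_j}\mu_vp_{v,i}=z_i .
\]
Subtracting the row given by $\mu$ from $z$ cancels exactly $\sum_ig_{i,\tau_i}(z,\mu)$ nonzero entries. By the choice of the list, $\sum_jg_{i,j}\le\eta N$, and this sum vanishes if $z_i=0$. Apply Lemma~\ref{lem:rep} to the $g_{i,j}$. Then apply Lemma~\ref{lem:unif} to the indicators of $\{\tau_i=1,\ z_i\ne0\}$. Uniformly in $(z,\mu)$, the number of cancelled entries is at most $\eta\,|\operatorname{supp}z|+\Delta$, where
\[
\E\Delta=O\big(N\sqrt{mK\ln R}\big)=O\big(r^3m\sqrt{(\ln R)/R}\big)\le m/r^2 .
\]
Hence $\E D_t\ge(1-\eta)\E D_{t-1}-m/r^2$, with $D_0=m$.

Take $T=\lfloor\frac14h_r\ln r\rfloor$, which has order $\ln^2R$. Then $(1-\eta)^T\ge e^{-2\eta T}\ge1/r$, so $\E D_T\ge m/r-Tm/r^2>1$. Some sequence therefore has $D_t\ge D_T\ge2$ for all $t\le T$. By Lemma~\ref{lem:lin}, a correct estimate at the end of interval $t$ would put $\one$ in $\mathcal W_t+\R e_i$ for some $i$. That would give $D_t\le1$.
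\end{pf}

\emph{Theorem~\ref{thm:conj}} (Cost of Finishing in One Interval)
\begin{pf}
Suppose every signal has at most $S$ real scalars, and pad with zeros to length $S$. Fix an input as in Lemma~\ref{lem:lin}. In turn, each node $i\ge4$ sends to node $1$, to node $2$, or to both, independently with probability $1/3$ each. Then nodes $1$ and $2$ send to node $3$, which sends to all other nodes. This is a connected interval.

For $v=1,2$, let $A_v$ be the set of nodes $i\ge4$ heard by $v$. Let $G_{v,i}\in\R^{S\times d}$ be the frozen Jacobian of the signal of $v$ with respect to $s_i$. It depends only on $A_v$, and is zero for $i\notin A_v$. Node $3$ obtains the average, so there are matrices $C_1,C_2$ with $C_1G_{1,i}+C_2G_{2,i}=\mathrm{Id}_d$ for all $i\ge4$. Put $E_{v,i}=C_vG_{v,i}-\mathrm{Id}_d$. Then $E_{1,i}+E_{2,i}=-\mathrm{Id}_d$, so
\begin{equation}\label{eq:rank}
\operatorname{rank}E_{1,i}+\operatorname{rank}E_{2,i}\ge d .
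\end{equation}

Condition on $A_1$. The set $X=A_1\setminus A_2$ is then a uniform subset of $A_1$. For $Y\subseteq A_1$, let $\rho(Y)\le S+d$ be the dimension of the span of the columns of the stacked matrices $\binom{G_{1,i}}{\mathrm{Id}_d}$, $i\in Y$. The map $(C_1,-\mathrm{Id}_d)$ annihilates these columns for $i\in X$. Hence $\operatorname{rank}E_{1,i}\le\rho(X\cup\{i\})-\rho(X)$ for $i\in A_1$. By the uniformity of $X$ and the submodularity of $\rho$,
\[
\E\sum_{i\in A_1\setminus X}\big(\rho(X\cup\{i\})-\rho(X)\big)=\E\sum_{i\in X}\big(\rho(X)-\rho(X\setminus\{i\})\big)\le\E\rho(X)\le S+d .
\]
Thus $\E\sum_{i\in A_1\cap A_2}\operatorname{rank}E_{1,i}\le S+d$, and the same holds for $E_{2,i}$. Summing (\ref{eq:rank}) over $A_1\cap A_2$ and taking expectations gives $(n-3)d/3\le2(S+d)$. Therefore $S\ge(n-9)d/6$.
\end{pf}

\begin{thebibliography}{99}
\bibitem{TK} K.~Topley and V.~Krishnamurthy, ``Average-consensus algorithms in a deterministic framework,'' arXiv:1106.4346, 2011.
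\bibitem{OT} A.~Olshevsky and J.~N.~Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{HT} J.~M.~Hendrickx and J.~N.~Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conference}, 2015.
\bibitem{KO} F.~Kuhn and R.~Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.
\bibitem{LSY} L.~Liang, Y.~Song and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{MS} D.~Mosk-Aoyama and D.~Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{CL} B.~Charron-Bost and P.~Lambein-Monette, ``Randomization and quantization for average consensus,'' arXiv:1804.10919, 2018.
\bibitem{HM} B.~Haeupler and M.~M\'edard, ``One packet suffices: highly efficient packetized network coding with finite memory,'' arXiv:1102.3204, 2011.
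\bibitem{ABLP} N.~Alon, A.~Bar-Noy, N.~Linial and D.~Peleg, ``A lower bound for radio broadcast,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{MNV} R.~Meka, O.~Nguyen and V.~Vu, ``Anti-concentration for polynomials of independent random variables,'' \emph{Theory of Computing}, vol.~12, 2016.
\bibitem{BHMS} S.~Bhandari, P.~Harsha, T.~Molli and S.~Srinivasan, ``On the probabilistic degree of OR over the reals,'' arXiv:1812.01982, 2018.
\bibitem{Er} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.
\bibitem{Lu} D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, 1966.
\bibitem{FKS} J.~Fox, M.~Kwan and L.~Sauermann, ``Combinatorial anti-concentration inequalities, with applications,'' arXiv:1905.12142, 2019.
\bibitem{CH} A.~Clifton and H.~Huang, ``On almost $k$-covers of hypercubes,'' arXiv:1904.12885, 2019.
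\bibitem{GW} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.
\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
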